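# Time Segmented Beamforming with Few Parallel Filters: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch segmented beamformer partitions $T$ snapshots in $\mathbb R^p$ to minimize the total Capon output power plus a penalty $C$ per segment. An online implementation can follow only a limited bank of candidate segment starts, each with its own filter. This paper asks how large the bank must be for the penalized cost to stay within $\varepsilon C$ per segment of the optimum. For snapshots of amplitude at most $M$ quantizer steps, a deterministic pruning rule achieves this on every record with $O(\varepsilon^{-2}p\log(TM))$ filters. Conversely, if $\varepsilon\le10^{-5}$, $p\ge600\ln(1/\varepsilon)$ and $T$ exceeds a fixed power of $p/\varepsilon$, every rule needs $\Omega(\varepsilon^{-2}p\log T)$ filters in the worst case, even with randomization and $M=1$. For fixed $p\ge2$, small $\varepsilon$ and long records, the bank must grow at least as $1/\varepsilon$ to the power $2-3\cdot2^{-\lfloor p/2\rfloor}$. An example shows that the greedy anchor rule proposed for this task can have a gap linear in $T$. All results concern the penalized cost of the computed partition.

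## I. Introduction

The Capon beamformer [2] minimizes output power subject to unit gain in the look direction. When the interference changes, its covariance estimate should use only snapshots from the current regime. Mittal, Corey, Cuji, Buck and Singer [1] select these regimes by Bellman's segmented least squares [3]. Their Batch Segmented Beamformer (BSB) minimizes output power plus a penalty $C$ per segment.

The Bellman recursion can be run as the data arrive, but it then maintains one filter for every possible start of the current segment. The Online Segmented Beamformer (OSB) of [1] discards all starts before the last detected change, and can cap the search window to bound the work per snapshot. Theorem 1 of [1] states that the uncapped algorithm loses about $C+\frac p2\ln T$ per segment. This raises the question of how small the gap can be for a given number of filters.

Earlier work on pruning does not settle it. The exact rules PELT [4], FPOP [5] and DUST [6] lose nothing, but there are records on which no exact rule can discard any candidate [6, Props. 1 and 2]. Convex hulls [7] and geometric grids [8] keep few candidates, with guarantees for detecting a single change under a statistical model. Streaming histogram algorithms [9] handle arbitrary data and approximate the cost within a constant factor. As noted in [10], such a factor says little about noisy data, because the optimal cost is then proportional to $T$.

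This paper gives three results on the additive gap.

1. The anchor rule can exceed the one-segment cost by $\Omega(T)$, so the bound stated in [1] does not hold in general (Proposition 1).
2. A Thinned Segmented Beamformer (TSB) loses at most $\varepsilon C$ per segment on every record. On quantized data of amplitude $M$ it uses $O(\varepsilon^{-2}p\log(TM))$ filters, however many segments there are (Theorem 1).
3. This count is optimal in $\varepsilon$, $p$ and $T$ simultaneously when $\varepsilon$ is small, $p\ge600\ln(1/\varepsilon)$, $T$ is at least a fixed power of $p/\varepsilon$, and $M\le T$ (Theorem 2). For fixed $p$, the exponent of $1/\varepsilon$ can fall below 2 only by an amount exponentially small in $p$ (Theorem 3).

Segmented linear least squares is a special case of the model, and the results apply to it as well.

Several tools are borrowed. Merging blocks that are small relative to their suffix follows sliding-window sketches [11], [12]. Counting by determinant growth is standard in sequential regression [13]. Appending data that favor a chosen parameter is the argument used in [6] for exact pruning. The new ingredients are a merge rule whose errors do not accumulate, and records in which many candidates can each win by a definite margin.

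## II. Signal Model

The record $x[1],\dots,x[T]\in\mathbb R^p$ is an arbitrary sequence, with $T\ge2$. It has *amplitude* $M$ if all entries lie in $\{0,\pm\Delta,\dots,\pm M\Delta\}$ for some step $\Delta>0$. It is *ternary* if $M=1$. All weight vectors satisfy $w^\top\nu=1$ for a fixed steering vector $\nu\neq0$.

For an interval $(s,t]$, define
$$S_{s,t}=\sum_{s<n\le t}x[n]x[n]^\top,\qquad \|v\|_{s,t}^2=v^\top S_{s,t}v,\qquad \mathcal E(s,t)=\min_{w^\top\nu=1}\|w\|_{s,t}^2 .$$
This is the segment cost in the optimality equation of [1], without diagonal loading. Let $w_{s,t}$ be any minimizer. By orthogonality, every weight vector satisfies
$$\|w\|_{s,t}^2=\mathcal E(s,t)+\|w-w_{s,t}\|_{s,t}^2. \tag{1}$$
Applying (1) on both sides of a split point $s\in[a,t]$ gives
$$\mathcal E(a,t)-\mathcal E(a,s)-\mathcal E(s,t)=\|w_{a,t}-w_{a,s}\|_{a,s}^2+\|w_{a,t}-w_{s,t}\|_{s,t}^2. \tag{2}$$

## III. Segmented Beamforming with a Pruned Bank

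### A. Optimality Equation

A partition $\mathcal P$ has cost $L_{\rm Batch}(\mathcal P)=\sum_{(s,t]\in\mathcal P}(\mathcal E(s,t)+C)$. The least cost over partitions of $(0,t]$ satisfies $E(0)=0$ and
$$E(t)=\min_{0\le s<t}\big[E(s)+C+\mathcal E(s,t)\big].$$

### B. Pruning Rules

A *pruning rule* selects nonempty banks $B_0=\{0\}$ and $B_t\subseteq B_{t-1}\cup\{t\}$. The choice of $B_t$ may use all snapshots up to time $t$, the horizon, random bits and unlimited computation. The pruned recursion is
$$\hat E(0)=0,\qquad \hat E(t)=\min_{s\in B_{t-1}}\big[\hat E(s)+C+\mathcal E(s,t)\big]. \tag{3}$$
Traceback yields a partition of cost $\hat E(T)\ge E(T)$. The number of filters is $\max_t|B_t|$.

The rule is *$\varepsilon$-accurate* on a record if
$$\hat E(T)\le L_{\rm Batch}(\mathcal P)+\varepsilon C|\mathcal P|\quad\text{for every partition }\mathcal P. \tag{4}$$
For randomized rules, $\hat E(T)$ is replaced by its expectation.

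### C. The Anchor Rule

The greedy recursion of [1, Secs. V-C and VI] keeps an anchor $a$, initially 0, and uses a segment cost $\tilde{\mathcal E}$ that is either the batch cost or its sequential counterpart. At time $t$ it moves the anchor to the best split $s\in(a,t)$ whenever
$$\tilde{\mathcal E}(a,s)+\tilde{\mathcal E}(s,t)+C<\tilde{\mathcal E}(a,t).$$
Its total cost is the sum of $\tilde{\mathcal E}+C$ over the resulting segments.

**Proposition 1 (Linear Gap).** *Let $p=2$, $\nu=(1,0)^\top$ and $C\ge10$. For every $T$ there is a record with entries in $\{0,1\}$ with the following property. If $\mathcal E\le\tilde{\mathcal E}\le\mathcal E+C/8$ on all its intervals, the anchor rule exceeds the one-segment cost by at least $T/800-2C$.*

**Proof.** Take $x[t]=(y[t],1)^\top$. A segment of length $\ell$ on which $y$ has $j$ ones costs $j-j^2/\ell$. Put $k=\lfloor3C/2\rfloor\ge1.4C$. Let $y$ consist of $P=\lfloor T/(101k)\rfloor$ periods, each with $100k$ zeros followed by $k$ ones. Leftover zeros go at the start.

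Suppose the anchor has not moved in a period before its last instant $t$. Then $(a,t-k]$ has length $\ell\ge100k$ and mean $\bar y\le1/101$. Splitting at $t-k$ lowers $\mathcal E$ by
$$\frac{k\ell}{k+\ell}(1-\bar y)^2\ge0.97k>C+2\cdot\frac C8.$$
The anchor therefore moves in every period, and the final partition has $K\ge P+1$ segments.

Call a segment *dense* if it contains a one and fewer than $50k$ zeros. A dense segment meets exactly one run of ones. Dense segments meeting different runs cannot be adjacent, so dense segments meet at most $(K+1)/2$ runs. A segment with $b\ge50k$ zeros meets at most $1+b/(100k)\le3b/(100k)$ runs, so it has $j^2/\ell\le0.03j$.

The total cost is thus at least $KC+0.97kP-k(K+1)/2$. One segment costs at most $C+kP$. The difference is at least $0.2PC-1.5C\ge T/800-2C$. $\square$

The analysis in [1] uses $0\le\tilde{\mathcal E}-\mathcal E\le\frac p2\ln T+\Gamma$ with $\Gamma$ constant. Proposition 1 then applies with $C$ of order $\ln T$, where the stated bound would be logarithmic. The proof in [1] restarts the segment cost after a false alarm without charging for that restart.

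## IV. Thinned Segmented Beamformer

The TSB uses a split test only to decide when old candidates can be forgotten. All boundaries are chosen by (3).

Candidate starts are organized into three nested levels of consecutive times.

- An *epoch* begins at a time $e$ and lasts until a split test fires.
- A *cell* begins at a time $c$ and lasts while its covariance is small compared with $S_{e,c}$. It has a fixed reference weight $\bar w=w_{e,c}$.
- A *block* is an interval of starts $[a,b]$ within one cell. Only one of them, its *representative*, remains in the bank.

Define the score of a start $s$ under a weight $w$ by
$$f_w(s)=\hat E(s)-\|w\|_{0,s}^2.$$
The best start for a segment with weight $w$ minimizes $f_w$. That weight is unknown when blocks are merged, so the algorithm uses the reference of the cell.

**Algorithm 1: Thinned Segmented Beamformer (TSB)**

*Require:* $\nu$, $C>0$, $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/32$ and $C'=(1+\varepsilon)C$.

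*Initialize:* $\hat E(0)=0$ and $e=c=0$, with one cell holding the block $[0,0]$.

*For $t=1,\dots,T$:*

1. **Bellman update.** Compute $\hat E(t)$ by (3). The bank consists of the representatives of the current and previous epochs.
2. **Split test.** Check whether $\mathcal E(e,t)>\mathcal E(e,s)+\mathcal E(s,t)+3C'$ for some block endpoint $s$ of the current epoch. If so, discard the previous epoch and freeze the current one. Then open a new epoch and cell with $e=c=t$ and the block $[t,t]$, and skip steps 3 and 4.
3. **Append.** If $S_{c,t}\not\preceq\eta^2S_{e,c}$, open a new cell with $c=t$. Add the block $[t,t]$ to the last cell.
4. **Merge.** While two adjacent blocks in one cell of the current epoch have a union $[a,b]$ with $S_{a,b}\preceq\eta^2S_{b,t}$, merge them. Keep the representative with the smaller score under that cell's reference.

A cell never changes its reference. Each representative therefore minimizes $f_{\bar w}$ over its whole block, regardless of how many merges formed it. This is what prevents errors from accumulating.

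## V. Theoretical Analysis

**Theorem 1 (Accuracy and Bank Size).** *For every $\nu\ne0$, $C>0$ and $\varepsilon\in(0,1]$, the TSB is $\varepsilon$-accurate on every real record. On records of amplitude $M$ it uses at most $6Q+2$ filters, where*
$$Q=p+\frac{p\ln(1+TM^2)}{\ln(1+\eta^2)}=O\big(\varepsilon^{-2}p\log(TM)\big).$$

The algorithm does not use $T$, $M$ or $\Delta$, so the guarantee also holds at every intermediate time. Each block stores its reference, the value of $\hat E$ at its representative, and $S_{0,\cdot}$ at its endpoints and representative. In exact arithmetic, each filter therefore needs $O(p^2)$ stored numbers and $O(p^3)$ operations per snapshot. Recovering the partition requires logging one traceback pointer per snapshot.

### A. Accuracy Bound Derivation

Fix a partition that is optimal for the penalty $C'$. It suffices to show that each of its segments $(i,j]$ satisfies
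$$\hat E(j)\le\hat E(i)+\mathcal E(i,j)+C'. \tag{5}$$
Summing (5) bounds $\hat E(T)$ by the optimum for $C'$, which is the statement (4).

*1) Consequences of optimality.* Put $w=w_{i,j}$ and let $i\le a\le s\le b\le j$. Refitting $(a,b]$ as one segment adds at most two segments, and refitting it as two adds at most three. Neither can improve the partition, so
$$\|w-w_{a,b}\|_{a,b}^2\le2C', \tag{6}$$
$$\mathcal E(a,b)\le\|w\|_{a,b}^2\le\mathcal E(a,s)+\mathcal E(s,b)+3C'. \tag{7}$$

*2) Survival of a representative.* The epoch containing $i$ is discarded only when the test fires in the next epoch. That epoch begins after $i$, so by (7) the test cannot fire in it by time $j$. Hence the block $[a,b]$ containing $i$ after step $j-1$ has its representative $s$ in $B_{j-1}$. It follows that
$$\hat E(j)\le\hat E(s)+C+\|w\|_{s,j}^2=\hat E(i)+C+\mathcal E(i,j)+f_w(s)-f_w(i).$$
It remains to prove $f_w(s)-f_w(i)\le\varepsilon C$ when $s\ne i$.

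*3) Accuracy of the reference.* The block was formed by a merge at some time $n$ with $b\le n<j$. Let $e$ and $c$ be the starts of its epoch and cell. Steps 3 and 4 give
$$S_{a,b}\preceq\eta^2S_{e,c},\qquad S_{a,b}\preceq\eta^2S_{b,n}.$$
The test did not fire at time $n$, and each of $c$ and $b$ was either tested or equals $n$. With $v=w_{e,n}$, identity (2) gives
$$\|\bar w-v\|_{e,c}^2\le3C',\qquad\|v-w_{b,n}\|_{b,n}^2\le3C'.$$
Since $(b,n]\subseteq(i,j]$, (6) gives $\|w_{b,n}-w\|_{b,n}^2\le2C'$. By the triangle inequality,
$$D:=\|w-\bar w\|_{a,b}\le(2\sqrt3+\sqrt2)\,\eta\sqrt{C'}\le5\eta\sqrt{C'}.$$

*4) Comparison of the two starts.* The representative satisfies $f_{\bar w}(s)\le f_{\bar w}(i)$.

**Scenario 1: $s>i$.** Here $\hat E(s)-\hat E(i)\le\|\bar w\|_{i,s}^2$. By (1) and (6),
$$f_w(s)-f_w(i)\le\|\bar w-w_{i,s}\|_{i,s}^2-\|w-w_{i,s}\|_{i,s}^2\le2D\sqrt{2C'}+D^2.$$

**Scenario 2: $s<i$.** Discarded starts never return, so $s\in B_{i-1}$. The score inequality and (3) give
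$$\hat E(s)+\|\bar w\|_{s,i}^2\le\hat E(i)\le\hat E(s)+C+\mathcal E(s,i).$$
Thus $\|\bar w-w_{s,i}\|_{s,i}^2\le C$ by (1), and
$$f_w(s)-f_w(i)\le\|w-w_{s,i}\|_{s,i}^2-\|\bar w-w_{s,i}\|_{s,i}^2\le2D\sqrt C+D^2.$$

In both scenarios the difference is at most $(10\sqrt2\,\eta+25\eta^2)C'$. This is at most $\varepsilon C$, because $C'\le2C$ and $\eta=\varepsilon/32$. Inequality (5) follows.

### B. Bank Size Derivation

**Lemma 1.** *Let $y_1,\dots,y_n\in\{-M,\dots,M\}^p$ with $n\le T$, and put $A_k=\sum_{l\le k}y_ly_l^\top$. Any family of disjoint intervals $(k,l]$ with $A_l\not\preceq(1+\eta^2)A_k$ has at most $Q$ members.*

**Proof.** Let $V_k$ be the span of $y_1,\dots,y_k$. Each lattice $V_k\cap\mathbb Z^p$ is primitive in the next, so these lattices have nested bases. Write $A_k=U_k\tilde A_kU_k^\top$, where the columns of $U_k$ form the basis. Let $D_k=\det\tilde A_k$, with the empty determinant equal to 1.

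The sequence $D_k$ is nondecreasing. If the span is unchanged, a positive semidefinite term is added to $\tilde A_{k-1}$. If the span grows, then $D_k=z^2D_{k-1}$, where the nonzero integer $z$ is the new coordinate of $y_k$.

The product of the nonzero eigenvalues of $A_n$ equals $D_n\det(U_n^\top U_n)\ge D_n$. Hadamard's inequality then gives $D_n\le\det(I+A_n)\le(1+TM^2)^p$.

The span grows in at most $p$ of the intervals. In each of the others, $D_l>(1+\eta^2)D_k$. $\square$

Divide the snapshots by $\Delta$. Consecutive cell starts $c<c'$ satisfy $S_{e,c'}\not\preceq(1+\eta^2)S_{e,c}$, so an epoch has at most $Q+1$ cells.

After step 4, pair off adjacent blocks within each cell, leaving at most one unpaired block per cell. The union $[a,b]$ of each pair satisfies $S_{a,t}\not\preceq(1+\eta^2)S_{b,t}$. Lemma 1, applied to the snapshots in reverse order, allows at most $Q$ pairs.

An epoch thus has at most $3Q+1$ blocks, and the bank holds two epochs. This completes the proof of Theorem 1. $\square$

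## VI. Lower Bounds

### A. Problem Setup

Throughout this section $\nu=(1,0,\dots,0)^\top$. Multiplying the snapshots by $\Delta$ and the penalty by $\Delta^2$ leaves the problem unchanged. The constructions may therefore use entries in $\{0,\pm1\}$ and a convenient value of $C$. For another penalty, the step is proportional to $\sqrt C$.

Write $x=(y,u)$ and $w=(1,-\theta)$. Define the *excess* and the *gain* of an interval by
$$X_I(\theta)=\sum_I\big[(\theta^\top u)^2-2y\,\theta^\top u\big],\qquad G(I)=-\min_\theta X_I(\theta).$$
A partition costs $\sum y^2+C|\mathcal P|-\sum_{I\in\mathcal P}G(I)$. Splitting an interval cannot decrease its total gain.

A *packet* of period $\sigma$ is a run with a constant regressor $u\ne0$ and length divisible by $\sigma$. The first sample of each period has $y=1$ and the others have $y=0$. A *negative packet* uses $-1$ instead.

A piece of a packet with $j\ge1$ nonzero samples has length $\ell\ge(j-1)\sigma+1$ and gain $j^2/\ell$. Consequently
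$$G\le1+j/\sigma\ \text{ for every piece},\qquad G\le j/\sigma\ \text{ for every terminal piece}. \tag{8}$$
The first bound follows from Cauchy–Schwarz. The second follows from $\ell\ge j\sigma$ and is an equality for a whole packet.

Each hard record contains a *body* of $n$ snapshots. For a cut position $s\in\{0,\dots,n\}$ in the body, put $\phi_\theta(s)=X_{(s,n]}(\theta)$.

Call $\theta$ *$d_0$-admissible* if there is an orthogonal basis $b_1,\dots,b_{p-1}$ of $\{0,\pm1\}$-vectors such that each $\theta^\top b_l$ is 0 or $\pm1/\sigma_l$ for an integer $1\le\sigma_l\le n$. Between 1 and $d_0$ of these values must be nonzero.

**Lemma 2 (Embedding).** *Suppose every subinterval of a ternary body has gain at most $G_0$. Let $C>3(G_0+d_0)$ and $\zeta\in(0,1)$, and let $T\ge(npC/\zeta)^{c_0}$ for a suitable absolute constant $c_0$. There are a fixed prefix and, for each $d_0$-admissible $\theta$, a suffix, which complete the body to a ternary record of length $T$. Neither depends on the entries of the body. With $\Lambda=\sum y^2+2C-G(\mathrm{suffix})$:*

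*(i) Every optimal partition has at most two segments, and*
$$\min_s\phi_\theta(s)-\zeta\le E(T)-\Lambda\le\min_s\phi_\theta(s).$$

*(ii) If a pruning rule retains the set $B$ of body positions at the end of the body, then*
$$\hat E(T)-\Lambda\ge\min_{s\in B\cup\{0,n\}}\phi_\theta(s)-\zeta.$$

**Proof.** Put $P=\lceil(C+2p^3/\zeta)n^2\rceil$. The suffix has one run for each $b_l$, of length between $P$ and $2P$. The run has $y=0$ if $\theta^\top b_l=0$. Otherwise it is a packet with period $\sigma_l$ and the sign of $\theta^\top b_l$. Zero snapshots pad the suffix to length $2pP$.

Let $G_*$ be the gain of the suffix. Then $G_*\ge P/n^2\ge C$, and
$$X_{\rm suffix}(\theta')\ge-G_*+P|\theta'-\theta|^2,$$
with equality at $\theta'=\theta$. Admissibility gives $|\theta|^2\le p-1$, so the gradient of $X_{(s,n]}$ at $\theta$ has norm at most $2np^{3/2}$. By convexity, the interval from body position $s$ to the end of the record has gain between
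$$G_*-\phi_\theta(s)\quad\text{and}\quad G_*-\phi_\theta(s)+\zeta/2.$$

Let $n'=n+2pP$. The prefix has $y=0$ throughout. It contains $P'=\lceil2pn'^2/\zeta\rceil$ copies of each unit regressor, and enough zero snapshots to reach length $T$. An interval containing the prefix has excess at least $P'|\theta'|^2-2n'\sqrt p\,|\theta'|$, so its gain is at most $\zeta/2$.

After subtracting $\Lambda$, the partition costs are as follows.

- Two segments cut at body position $s$ cost between $\phi_\theta(s)-\zeta$ and $\phi_\theta(s)$.
- Two segments cut in the prefix cost at least $\phi_\theta(0)-\zeta$, since prefix snapshots have nonnegative excess.
- Two segments cut in the suffix cost at least $-\zeta$. Indeed, by (8), every terminal piece of the suffix has gain at most $G_*$.
- One segment costs at least $G_*-C-\zeta\ge-\zeta$.
- With $K\ge3$ segments, (8) bounds the total gain by $K(G_0+d_0)+G_*$. The cost is at least $K(C-G_0-d_0)-2C>0$.

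Since $\phi_\theta(n)=0$, this proves (i). A pruned recursion can return a partition of the first kind only if $s\in B$, which proves (ii). $\square$

### B. Large Arrays

**Theorem 2 (Matching Lower Bound).** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $C>0$, $\nu=(1,0,\dots,0)^\top$, $0<\varepsilon\le10^{-5}$, $p\ge600\ln(1/\varepsilon)$ and $T\ge(p/\varepsilon)^{c_1}$.*

*(a) Every pruning rule, possibly randomized, that is $\varepsilon$-accurate on all ternary records of length $T$ needs at least $c_2\varepsilon^{-2}p\ln T$ filters.*

*(b) Suppose a one-pass algorithm estimates $E(T)$ on each such record within $\varepsilon CK^*$ with probability at least $2/3$, where $K^*$ is the number of segments in an optimal partition. Then it needs at least $c_2\varepsilon^{-2}p\ln T$ bits of memory.*

**Proof.** Normalize $C=100$ and put $r=\lfloor1/(1000\varepsilon)\rfloor\ge100$. Let $q$ be the largest power of two not exceeding $p-2$. The body uses one *drift* coordinate of $u$, with weight $\alpha$, and $q$ further coordinates, with weight $\beta$.

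*1) Directions.* Multiply the coordinates of a Hadamard basis of $\mathbb R^q$ by random signs, independently $2r^2$ times. By Hoeffding's inequality, vectors from different copies satisfy $|v^\top v'|>q/4$ with probability at most $2e^{-q/32}$. The hypotheses give $q\ge256\ln(1/\varepsilon)$, and hence $(2r^2q)^2e^{-q/32}<1$.

There are therefore $2r^2$ orthogonal $\pm1$ bases whose cross inner products are all at most $q/4$ in magnitude. Assign half of them to the odd stages below and half to the even stages.

*2) The body.* Stages $h=H,H-1,\dots,1$ occur in that order. Stage $h$ has scale $k=2^h$ and contains one *group* for each of its $r^2$ bases. A group consists of:

- for each vector $v$ of the basis, a *gadget*: a negative packet followed by a positive packet, both with regressor $v$, period $k$ and length $k^2$;
- then a positive packet in the drift coordinate, with period $r^2k/2$ and length $r^2k^2/2$.

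There are $N=Hr^2q$ gadgets.

*3) Bounded gain.* A complete gadget has nonnegative excess for every weight. A complete drift packet has excess $r^2k^2\alpha^2/2-2k\alpha$. This is negative only if $0<k\alpha<4/r^2$, and it is then at least $-2k\alpha$. Each scale occurs $r^2$ times, so a geometric sum shows that any set of complete drift packets has excess at least $-16$.

Apart from complete gadgets and drift packets, an interval contains at most four pieces of packets. Each has gain at most 2 by (8). Thus $G_0=24$ is valid.

*4) Every gadget can win.* Fix a target gadget with direction $v_*$ and scale $k_*$. Define $\theta$ by
$$\alpha=\frac2{r^2k_*},\qquad\beta=\frac{v_*}{rqk_*},$$
with zeros in the unused coordinates. This weight is 2-admissible, using the basis that contains $v_*$.

In a stage of scale $k$, put $\lambda=k/k_*$ and $Z_v=k\beta^\top v=\lambda v^\top v_*/(rq)$. A gadget has excess $2Z_v^2$, and $\sum_vZ_v^2=\lambda^2/r^2$ over a basis. A drift packet has excess $(2\lambda^2-4\lambda)/r^2$. Each group therefore has excess
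$$4\lambda(\lambda-1)/r^2.$$
This is positive before the target stage, zero within it, and negative after it. Among group boundaries, $\phi_\theta$ thus attains its minimum $\phi_0$ throughout the target stage.

The other directions in the target group are orthogonal to $v_*$. At the midpoint $s_*$ of the target gadget,
$$\phi_\theta(s_*)=\phi_0+\Big(\frac1{r^2}-\frac2r\Big)-\frac2{r^2}\le\phi_0-\frac2r. \tag{9}$$

Now let $s$ be any cut not strictly inside the target gadget, and let $s'$ be the end of its group. On a terminal piece of a gadget or drift packet, $|\sum y|\le k$. Hence
$$\phi_\theta(s)\ge\phi_\theta(s')-2|Z_v|-4\lambda/r^2,$$
where the middle term occurs only if $s$ is strictly inside a gadget, of direction $v$.

If $\lambda\le2$, then $|Z_v|\le1/(2r)$. This follows from step 1 for $\lambda\in\{1,2\}$, and from $|Z_v|\le\lambda/r$ for $\lambda\le1/2$. If $\lambda\ge4$, the next complete stage gives $\phi_\theta(s')-\phi_0\ge\lambda(\lambda-2)\ge2\lambda$, which exceeds the sum of the subtracted terms. In all cases,
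$$\phi_\theta(s)\ge\phi_0-\frac1r-\frac8{r^2}\ge\phi_0-\frac5{4r}. \tag{10}$$

*5) Synthesis.* Apply Lemma 2 with $\zeta=1/(4r)$. The required length is polynomial in $2^H$, $p$ and $r$. For large enough $c_1$ one can therefore take $H=\Omega(\ln T)$, which gives $N=\Omega(\varepsilon^{-2}p\ln T)$.

Choose the target uniformly at random. The bank at the end of the body is independent of this choice. If it has at most $N/2$ members, then with probability at least $1/2$ none lies strictly inside the target. On that event, (9), (10) and Lemma 2 give $\hat E(T)-E(T)\ge1/(2r)$.

The expected gap is thus at least $1/(4r)>2\varepsilon C$. Optimal partitions have at most two segments, so (4) fails for some target. This proves (a).

For (b), attach a bit to each gadget and exchange its two packets when the bit is 1. This changes neither $\Lambda$, $\phi_0$, the gain bound nor (10). If the target bit is 0, (9) gives
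$$E(T)\le\Lambda+\phi_0-2/r.$$
If it is 1, every terminal piece of the target gadget has nonnegative excess. Then (10) holds for all $s$, and
$$E(T)\ge\Lambda+\phi_0-3/(2r).$$
An estimate within $2\varepsilon C<1/(4r)$ distinguishes the two cases. The memory state after the body is therefore a message from which any requested one of $N$ bits can be recovered with probability $2/3$. By the one-way communication bound for the index function [14], such a message has $\Omega(N)$ bits. $\square$

### C. Arrays of Fixed Size

A small array has few nearly orthogonal directions. Nested space-filling curves can take their place.

**Theorem 3 (Fixed Dimension).** *Fix $p\ge2$, $C>0$ and $\nu=(1,0,\dots,0)^\top$. There are $c_p,\varepsilon_p>0$, depending only on $p$, and an absolute constant $c_3$ with the following property. If $\varepsilon\le\varepsilon_p$ and $T\ge\varepsilon^{-c_3}$, every pruning rule, possibly randomized, that is $\varepsilon$-accurate on all ternary records of length $T$ needs at least*
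$$c_p\,(1/\varepsilon)^{\,2-3\cdot2^{-\lfloor p/2\rfloor}}$$
*filters.*

For $p=15$ the exponent exceeds $1.97$.

**Proof.** Implicit constants depend only on $p$. Put $m=\lfloor p/2\rfloor-1$. For a small $\gamma>0$, define
$$N_0=\gamma^{-1/2},\qquad N_l=\sqrt{N_{l-1}}/\gamma,\qquad\omega_l=N_{l-1}^{-1/2}=\gamma N_l/N_{l-1}.$$
The $N_l$ increase, and $N_m=\gamma^{-(2-3\cdot2^{-m-1})}$.

*1) Many separated points.* Let $g:\mathbb R\to[0,1]^2$ be surjective, 1-periodic and Hölder continuous with exponent $1/2$. The Hilbert curve [15], traversed forward and then backward, is such a map. For $\tau\in[0,1]$ put $g_l(\tau)=g(N_{l-1}\tau)$ and
$$Z(\tau)=\big(\tau,\sqrt{\omega_1}\,g_1(\tau),\dots,\sqrt{\omega_m}\,g_m(\tau)\big).$$

The curve $Z$ passes within $O(\sqrt\gamma)$ of every point of the box $[0,1]\times\prod_l[0,\sqrt{\omega_l}]^2$. To see this, first match the coordinate $\tau$. Then, for $l=1,\dots,m$, move $\tau$ by at most $1/N_{l-1}$ to match the $l$th pair. These moves disturb the first coordinate by $O(1/N_0)=O(\sqrt\gamma)$. The later moves disturb pair $l$ by $O(\sqrt{\omega_lN_{l-1}/N_l})=O(\sqrt\gamma)$.

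The box has dimension $2m+1$ and volume $\gamma^{m+1/2}N_m$. Comparing volumes shows that a maximal $2\sqrt\gamma$-separated subset of the curve has $\Omega(N_m)$ points. Call the corresponding times *targets*.

*2) A weight for each target.* Define
$$Y(\tau)=\Big(\tau+\tau^2+\sum_l\omega_l|g_l(\tau)|^2,\ \omega_1g_1(\tau),\dots,\omega_mg_m(\tau)\Big).$$
Since $\omega_l\sqrt{N_{l-1}}=1$, there is a $\kappa=\kappa(p)>0$ such that each coordinate of $\kappa Y$ is $\frac12$-Hölder with constant 1.

For a target $\tau_*$, put
$$b=\big(1,-2g_1(\tau_*),\dots,-2g_m(\tau_*)\big),\qquad a=2(1+2\tau_*)/|b|^2,\qquad\xi=ab.$$
Then $a=\Theta(1)$ and $|\xi|\le6$. Expanding the squares gives
$$2\xi^\top Y(\tau)-|\xi|^2\tau=2a\,|Z(\tau)-Z(\tau_*)|^2+\text{const}. \tag{11}$$

*3) The body.* The body has $k^2$ rounds of $2m+1$ snapshots. In round $i$, snapshot $j$ has the $j$th unit regressor and
$$y=\big\lfloor k\kappa Y_j(i/k^2)\big\rfloor-\big\lfloor k\kappa Y_j((i-1)/k^2)\big\rfloor.$$
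The Hölder bound gives $y\in\{0,\pm1\}$. It also bounds the sum of $\ell$ consecutive values for one regressor by $\sqrt\ell+1$ in magnitude. Every interval therefore has gain at most $4p$. Normalize $C=16p$.

Take $\theta=\kappa\xi/k$. Round coordinates of magnitude below $k^{-2}$ to zero, and the others to signed reciprocals of integers at most $k^2$. This changes $\theta$ by $O(k^{-2})$ and makes it $p$-admissible for large $k$.

If a fraction $\tau$ of the rounds is complete at the cut $s$, then
$$\phi_\theta(s)=\kappa^2\big[|\xi|^2(1-\tau)-2\xi^\top(Y(1)-Y(\tau))\big]+O(1/k).$$
Some cut has $|\tau-\tau_*|\le k^{-2}$. By (11) and the Hölder bound,
$$\phi_\theta(s)-\min\phi_\theta\ge2a\kappa^2|Z(\tau)-Z(\tau_*)|^2-O(1/k).$$

*4) Synthesis.* Take $k$ to be a large constant multiple of $1/\gamma$, and $\zeta$ a small constant multiple of $\gamma$. Each retained cut, and each endpoint of the body, has $|Z(\tau)-Z(\tau_*)|<\sqrt\gamma$ for at most one target. For every other target, Lemma 2 gives $\hat E(T)-E(T)=\Omega(\gamma)$.

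If the bank is smaller than a suitable constant times $N_m$, a uniformly random target therefore has expected gap $\Omega(\gamma)$. This exceeds $2\varepsilon C$ when $\gamma$ is a large constant multiple of $\varepsilon$, contradicting (4). The required record length is polynomial in $1/\varepsilon$, with degree independent of $p$. $\square$

## VII. Conclusion

Committing to each detected change can cost an amount linear in the record length. Thinning the candidate starts instead reduces the gap to any fraction $\varepsilon$ of the penalty per segment. For quantized data with $M\le T$ in the regime of Theorem 2, $\Theta(\varepsilon^{-2}p\log T)$ filters are necessary and sufficient.

The results concern the unloaded penalized objective. They do not bound the output power of a strictly causal filter or the error in the target waveform. The constants are large and have not been optimized. For fixed $p$, the optimal exponent of $1/\varepsilon$ lies between $2-3\cdot2^{-\lfloor p/2\rfloor}$ and 2, and its exact value remains open.
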